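# Theta Feature Stein Discrepancies: Relative Error from a Constant Number of Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature Stein discrepancies replace a quadratic-time kernel Stein discrepancy (KSD) by an average over $M$ random features. Huggins and Mackey proved that suitable features have "$(C,\gamma)$ second moments" for any $\gamma>0$, so that $M$ need only grow like a small power of the sample size $N$. We reach the endpoint $\gamma=0$. Our features, built from Jacobi theta functions on random lattices, are exactly unbiased for the squared KSD. They have $(3,0)$ second moments for the tilted hyperbolic secant kernel and $(5,0)$ second moments for the inverse multiquadric kernel, in every dimension $D$, for every target and for every sample. Hence $O(\epsilon^{-2})$ features give two-sided relative error $\epsilon$, however small the discrepancy is. The resulting algorithms run in time linear in $N$ and polynomial in $D$; the inverse multiquadric algorithm adds an error of order $\epsilon N^{-1/2}$. We also show that translation features with a fixed recentered proposal cannot reach $\gamma=0$.

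## 1 Introduction

Kernel Stein discrepancies [1–4] compare a sample with a target distribution $P$ using only the score of $P$. For suitable kernels they determine convergence to $P$, but their direct evaluation involves every pair of sample points.

Huggins and Mackey [5] reduced this cost with random feature Stein discrepancies (RΦSDs); see [6, §4.5] for a recent account. Their main theorem [5, §3.2] bounds the second moment of a feature weight $Y$ by $C\,\mathbb E[Y]^{2-\gamma}$. It assumes a distantly dissipative target with Lipschitz score and a moment bound on the sample. In their two examples, built on the tilted hyperbolic secant (sech) and inverse multiquadric (IMQ) kernels, $\gamma$ can be any small positive number. The constant $C$ depends on $\gamma$, the dimension, the target and the moment bound. For discrepancies of order at least $N^{-1/2}$, this gives running time $O(N^{1+\gamma})$.

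Later methods also have a cost per point that grows with the required precision. The Nyström KSD guarantees of [7] use at least $\sqrt N$ landmarks. The Gaussian kernel sketches of [8, 9] have an additive error, and their cost grows with the radius of the data and as that error shrinks.

We construct new features for the same two reference kernels and prove the following.

1. The second moment bound holds with $\gamma=0$ and $C\le5$, with no dissipativity, Lipschitz or moment assumption (Theorem 3).
2. The RΦSD estimates the reference KSD itself, to two-sided relative error, with $M$ independent of $N$ and $D$. Even $M=1$ determines convergence (Corollary 4).
3. The running time is $O(N)$ with no logarithmic factor in $N$, and is polynomial in $D$ (Theorem 5).
4. The features and proposals in the examples of [5] cannot give $\gamma=0$ (Proposition 6).

A Gaussian process sample path would also have $\gamma=0$, but drawing it from its Gram matrix costs more than computing the KSD. The task is to get comparable fourth moments from a function that is cheap to evaluate.

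**Notation.** We write $e(t)=e^{2\pi it}$, $\hat f(\omega)=\int f(t)e(-\omega t)\,dt$ and $\mu(f)=\int f\,d\mu$. The complex Schwartz space is $\mathcal S(\mathbb R^J)$. Unmarked norms are Euclidean or $L^2$ norms. Constants in $O(\cdot)$ depend only on the displayed subscripts.

## 2 Random feature Stein discrepancies

Throughout, a *target* is a distribution $P$ on $\mathbb R^D$ with a positive $C^1$ density $p$. A *sample* is a measure $Q_N=N^{-1}\sum_n\delta_{x_n}$ with arbitrary points $x_n$. Put $\mathcal T_dg=\partial_dg+g\,\partial_d\log p$. For a base kernel $k$, define
$$
K_d=(Q_N\times Q_N)\big((\mathcal T_d\otimes\mathcal T_d)k\big),\qquad \mathrm{KSD}^2=\sum_{d=1}^DK_d .
$$
We also write $k_P=\sum_d(\mathcal T_d\otimes\mathcal T_d)k$, $B_\mu^2=\int k_P(x,x)\,\mu(dx)$ and $B_N=B_{Q_N}$. Thus $B_N^2/N$ is the diagonal part of the double sum $\mathrm{KSD}^2$.

In [5], a feature function $\Phi$, an order $r$ and a draw $Z$ from a proposal density $\nu$ enter only through the random function $G(x)=\Phi(x,Z)/\nu(Z)^{1/r}$. Let $G_1,\dots,G_M$ be independent copies of $G$, and let $Y_d=|Q_N(\mathcal T_dG)|^r$. The feature Stein discrepancy and its random approximation are
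$$
\Phi\mathrm{SD}^2=\sum_d\mathbb E[Y_d]^{2/r},\qquad
\mathrm R\Phi\mathrm{SD}^2=\sum_d\Big(\frac1M\sum_{m=1}^M|Q_N(\mathcal T_dG_m)|^r\Big)^{2/r}.
$$
The feature has *$(C,\gamma)$ second moments* on a family of samples if $\mathbb E[Y_d^2]\le C\,\mathbb E[Y_d]^{2-\gamma}$ for all $d$ and all samples in the family.

We specify $G$ directly, as a $C^1$ function driven by countably many uniform variables. This stays within the definition in [5]: those variables can be read off the binary digits of one $Z$ uniform on $[0,1]^D$.

## 3 Selecting a feature with $(C,0)$ second moments

We first build a random linear functional whose fourth moments are close to those of white noise. We then apply it to embeddings of the base kernels on which it has a closed form.

### 3.1 Selecting a random functional

Draw $(X,V)$ with density $3/(\pi V^2)$ on the modular domain $\{|X|\le\frac12,\ X^2+V^2\ge1,\ V>0\}$. Concretely, $X$ is the sine of a uniform angle in $(-\frac\pi6,\frac\pi6)$, and $V$ is $\sqrt{1-X^2}$ divided by an independent uniform variable on $(0,1)$. Independently draw $\phi$ uniform on $(-\frac\pi2,\frac\pi2)$, $u$ and $w$ uniform on $(0,1)$, and a phase $\xi$ uniform on the unit circle. Set
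$$
\sigma=\tan\phi,\qquad \rho=\sqrt V/\cos\phi,\qquad a=X-V\tan\phi .
$$
Let $U$ be the unitary operator that performs the following steps in order:
$$
\hat f(\omega)\mapsto e^{-i\pi\sigma\omega^2}\hat f(\omega),\qquad f(t)\mapsto\sqrt\rho\,f(\rho t),\qquad f(t)\mapsto e^{i\pi at^2}f(t).
$$
The *theta functional* is the random tempered distribution
$$
\Theta(f)=\xi\sum_{n\in\mathbb Z}(Uf)(u+n)\,e(nw).
$$

**Lemma 1 (Moments of the theta functional).** *For $f\in\mathcal S(\mathbb R)$, $\mathbb E|\Theta f|^2=\|f\|^2$ and $\mathbb E|\Theta f|^4=2\|f\|^4$.*

This functional comes from the theory of theta sums on the Jacobi group; see Cellarosi and Marklof [10, §2]. We claim no novelty for Lemma 1, and prove it in Appendix A for completeness.

On a Gaussian $g_{\tau,\zeta}(t)=e^{i\pi\tau t^2+2\pi i\zeta t}$ with $\operatorname{Im}\tau>0$, the functional is explicit. Let $\vartheta(z,\tau)=\sum_ne^{i\pi\tau n^2+2\pi inz}$ be Jacobi's theta function. From $\hat g_{\tau,\zeta}(\omega)=(-i\tau)^{-1/2}e^{-i\pi(\omega-\zeta)^2/\tau}$ we get, with principal square roots,
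$$
\Theta(g_{\tau,\zeta})=\xi\sqrt{\frac{\rho}{1+\sigma\tau}}\;e^{-i\pi\sigma\zeta^2/(1+\sigma\tau)}\,g_{\tau',\zeta'}(u)\,\vartheta(\tau'u+\zeta'+w,\tau'),\tag{1}
$$
where $\tau'=a+\rho^2\tau/(1+\sigma\tau)$ and $\zeta'=\rho\zeta/(1+\sigma\tau)$.

A plain tensor product of $J$ theta functionals has fourth moment constant $2^J$. To avoid this growth, we mix several copies between consecutive factors, as in tensor sketches [9, 11]. Let $\chi$ be a power of two and $H$ the orthogonal $\chi\times\chi$ Walsh–Hadamard matrix. With independent copies $\Theta_{j,l}$ of $\Theta$, define a random tempered distribution on $\mathbb R^J$ by
$$
L=\chi^{-1/2}\sum_{l_1,\dots,l_J=1}^{\chi}\Big(\prod_{j<J}H_{l_{j+1}l_j}\Big)\,\Theta_{1,l_1}\otimes\dots\otimes\Theta_{J,l_J}.\tag{2}
$$
The next result is proved in Appendix B.

**Proposition 2 (Dimension-free fourth moments).** *For $f\in\mathcal S(\mathbb R^J)$,*
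$$
\mathbb E|Lf|^2=\|f\|^2,\qquad \mathbb E|Lf|^4\le2(1+2/\chi)^{J-1}\|f\|^4 .
$$

Unless stated otherwise, we take $5J\le\chi<10J$. The constant is then at most $2e^{2/5}<3$.

### 3.2 Example theta features

**Assumption A.** The base kernel is $k(x,y)=\langle\Psi_x,\Psi_y\rangle_{L^2(\mathbb R^J)}$ for a $C^1$ map $x\mapsto\Psi_x\in\mathcal S(\mathbb R^J)$.

Under Assumption A, the *theta feature* of $k$ is $G(x)=L(\Psi_x)$. In the next two examples $\lambda>0$, and the tilt $A$ is any positive $C^1$ function. It may depend on the sample, as in [5], where it is centered at the sample mean.

**Example 1 (Tilted sech kernel).** Let $k(x,y)=A(x)A(y)\prod_d\operatorname{sech}(\lambda(x_d-y_d))$. The Gaussians $\psi_y(t)=2^{1/4}e^{y/2}\exp(-\pi e^{2y}t^2)$ satisfy
$$
\langle\psi_y,\psi_{y'}\rangle^2=\frac{2e^{y+y'}}{e^{2y}+e^{2y'}}=\operatorname{sech}(y-y').
$$
So Assumption A holds with $J=2D$ and $\Psi_x=A(x)\bigotimes_d(\psi_{\lambda x_d}\otimes\psi_{\lambda x_d})$.

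**Example 2 (Tilted Gaussian kernel).** Let $k(x,y)=A(x)A(y)e^{-\lambda^2\|x-y\|^2}$. The Gaussians $\psi_y(t)=2^{1/4}\exp(-\pi t^2+i\sqrt{8\pi}\,yt)$ satisfy $\langle\psi_y,\psi_{y'}\rangle=e^{-(y-y')^2}$. So Assumption A holds with $J=D$ and $\Psi_x=A(x)\bigotimes_d\psi_{\lambda x_d}$.

In both examples,
$$
G(x)=A(x)\,\chi^{-1/2}\,\mathbf 1^\top\Delta_JH\Delta_{J-1}\cdots H\Delta_1\mathbf 1.\tag{3}
$$
Here $\Delta_j$ is diagonal with entries $\Theta_{j,l}(\psi_{\lambda x_d})$, where $d$ is the coordinate belonging to factor $j$. Each entry is given by (1).

**Example 3 (IMQ kernel).** Let $k(x,y)=(c^2+\|x-y\|^2)^\beta$ with $c>0$ and $b=-\beta>0$. Put
$$
s(t)=\log(1+e^t),\qquad \varpi(t)=c^{2\beta}s(t)^{b-1}e^{-s(t)}s'(t)/\Gamma(b).
$$
The gamma integral gives $k(x,y)=\int_{\mathbb R}\varpi(t)e^{-s(t)\|x-y\|^2/c^2}dt$. Let $h=2/(D+4)$, draw $t_0$ uniformly from $(0,h)$, and put $t_j=t_0+jh$. The theta feature of $k$ is
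$$
G=\sum_{j\in\mathbb Z}\sqrt{h\varpi(t_j)}\;G^{(j)}.\tag{4}
$$
Given $t_0$, the $G^{(j)}$ are independent features from Example 2 with $A=1$ and $\lambda^2=s(t_j)/c^2$.

### 3.3 Second moment guarantees

Our main theorem and its corollary are proved in Appendix C.

**Theorem 3 ($(C,0)$ second moments).** *Let $G$ be the theta feature of a kernel satisfying Assumption A, and let $C=3$; or let $G$ be the IMQ feature (4), and let $C=5$. For every dimension $D$, target $P$, sample $Q_N$, coordinate $d$ and order $r\in[1,2]$,*
$$
\mathbb E|Q_N(\mathcal T_dG)|^2=K_d\qquad\text{and}\qquad\mathbb E[Y_d^2]\le C\,\mathbb E[Y_d]^2 .
$$
*Moreover, $C^{1/2-1/r}\,\mathrm{KSD}\le\Phi\mathrm{SD}\le\mathrm{KSD}$. In particular, $\Phi\mathrm{SD}=\mathrm{KSD}$ when $r=2$.*

**Corollary 4 (A constant number of features suffices).** *In Theorem 3 take $r=2$, and let $\epsilon\in(0,1)$.*

1. $\mathbb P\big(|\mathrm R\Phi\mathrm{SD}-\mathrm{KSD}|>\epsilon\,\mathrm{KSD}\big)\le(C-1)/(M\epsilon^2)$.
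2. $\mathbb P\big(\mathrm R\Phi\mathrm{SD}^2<(1-\epsilon)\mathrm{KSD}^2\big)\le e^{-M\epsilon^2/(2C)}$.
3. *Along any sequence of samples, with any numbers $M_N\ge1$ of features, $\mathrm R\Phi\mathrm{SD}\to0$ in probability if and only if $\mathrm{KSD}\to0$.*

Suppose $P$ is distantly dissipative with Lipschitz score. Then $\mathrm{KSD}\to0$ implies weak convergence to $P$ for the IMQ kernel with $\beta\in(-1,0)$ [4, Thm. 8]. The same holds for the tilted sech kernel when the tilt is a recentering of a fixed $A$ with $1/A\in L^2$ and $\nabla\log A$ bounded and Lipschitz [5, §3.1]. By part 3, a single theta feature inherits these guarantees.

### 3.4 Running time

We count real arithmetic, elementary functions, rounding, table lookups and uniform draws as single operations. The scores $\nabla\log p(x_n)$ and the values $A(x_n),\nabla A(x_n)$ are part of the input.

Parts (a) and (b) below also count an evaluation of $\vartheta$, or of one of its first partial derivatives, as one operation. At reduced arguments, $\vartheta$ can be computed within the same bit-complexity bound as the exponential [12]. Part (c) removes this convention.

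**Theorem 5 (Linear time).** *Let $\epsilon,\delta\in(0,1)$ and $W=ND^2\log(2D)\,\epsilon^{-2}\log(2/\delta)$. For every target and sample, there is an estimate $\widehat S$ with the following guarantees, each holding with probability at least $1-\delta$.*

*(a) For the tilted sech and Gaussian kernels, $O(W)$ operations give*
$$
|\widehat S-\mathrm{KSD}|\le\epsilon\,\mathrm{KSD}.
$$

*(b) For the IMQ kernel, $O_\beta(WD\log(2/\epsilon))$ operations give*
$$
|\widehat S-\mathrm{KSD}|\le\epsilon\,(\mathrm{KSD}+B_N/\sqrt N).
$$

*(c) For any integer $\kappa\ge1$, all evaluations of $\vartheta$ and its derivatives can be avoided at an additional error of $O_\kappa(N^{-\kappa}B_N)$. The operation count is multiplied by $O_\kappa(1)$ for the Gaussian and IMQ kernels, and by $O_\kappa(1+\lambda Q_N(\|\cdot\|_1)/D)$ for the sech kernel.*

The proof is in Appendix D. For the IMQ kernel, $B_N$ is bounded when the score is Lipschitz and the samples have bounded second moments. Part (b) then gives relative error $O(\epsilon)$ throughout the regime $\mathrm{KSD}=\Omega(N^{-1/2})$ treated in [5].

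### 3.5 Why translation features do not suffice

Both examples in [5] have the form
$$
\Phi(x,z)=A(x-m_N)F(x-z),\qquad\nu=\nu_0(\cdot-m_N),\tag{5}
$$
where $m_N$ is the sample mean and $\nu_0$ is a fixed positive density. The tilt $A\in C^1$ is positive with $\nabla\log A$ bounded. The function $F\in C^1$ is positive and even, with $F,\partial_dF\in L^r\cap L^\infty$. The next result is proved in Appendix E.

**Proposition 6 (Translation features need $\gamma>0$).** *Let $P=\mathcal N(0,I)$ and take any feature of the form (5). There are samples $Q^{(j)}$ with $\sup_jQ^{(j)}(e^{\|\cdot\|^2/4})<\infty$ along which $\mathrm R\Phi\mathrm{SD}/\Phi\mathrm{SD}\to0$ in probability for every fixed $M$. On these samples, $(C,0)$ second moments fail for every $C$.*

These samples satisfy the moment condition of [5] for both of its examples.

## 4 Goodness-of-fit testing with theta features

For fixed $M$, the RΦSD test of [5] has asymptotically full power against each fixed alternative. Corollary 4 gives a finite-sample guarantee that is uniform over alternatives at KSD distance of order $N^{-1/2}$. The proof is in Appendix F.

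**Proposition 7 (Uniform power with fixed $M$).** *Take $r=2$ and a kernel from Examples 1–3 that does not depend on the sample. Suppose $\mathrm{KSD}(P,P)=0$ and $B_P\le\bar B<\infty$. Let the sample be i.i.d. from $\mu$, and reject $\mu=P$ when $N\,\mathrm R\Phi\mathrm{SD}^2>\bar B^2/\alpha$. This test has level at most $\alpha$. Its power is at least $1-\delta-e^{-M/40}$ whenever $B_\mu<\infty$ and*
$$
\mathrm{KSD}(\mu,P)>\big(\bar B\sqrt{2/\alpha}+B_\mu/\sqrt\delta\big)\big/\sqrt N .
$$

## 5 Discussion and related work

Theta features attain the smallest exponent in the second moment condition of [5], with a universal constant. The number of features therefore depends only on the desired accuracy and confidence.

The closest algorithm is the GaussianSketch of Phillips and Tai [8]. It truncates a Taylor expansion in each coordinate and applies the tensor sketch of Ahle et al. [9]. The truncation causes its additive error and its dependence on the data radius. The theta functional instead acts on a whole one-dimensional function space in closed form. Fast summation methods such as [13] also give additive guarantees, with constants exponential in the dimension.

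Several ingredients are borrowed. Norm estimation from fourth moments goes back to Alon, Matias and Szegedy [14]. Proposition 2 parallels the variance bound of Rakhshan and Rabusseau [11] for Gaussian tensor trains, with Hadamard mixing as in [9]. Random lattice states are also known to form continuous-variable 2-designs in quantum information [15]. The subsampling in Theorem 5(b) follows the allocation idea of multilevel Monte Carlo [16]. Our contribution is to combine these with Gaussian embeddings and stratified mixtures of the reference kernels, producing Stein features with bounded relative variance on all samples.

There are three limitations. A sech theta feature costs $O(D^2\log(2D))$ per point, compared with $O(D)$ for a feature in [5]. The linear-time IMQ algorithm has an additive error, although the exact feature (4) does not. Finally, we report no experiments.

## References

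1. C. Oates, M. Girolami, N. Chopin. Control functionals for Monte Carlo integration. *JRSS B*, 2017.
2. Q. Liu, J. Lee, M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.
3. K. Chwialkowski, H. Strathmann, A. Gretton. A kernel test of goodness of fit. *ICML*, 2016.
4. J. Gorham, L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.
5. J. Huggins, L. Mackey. Random feature Stein discrepancies. *NeurIPS*, 2018. arXiv:1806.07788.
6. Q. Liu, L. Mackey, C. Oates. Probabilistic inference and learning with Stein's method. arXiv:2603.07467.
7. F. Kalinke, Z. Szabó, B. Sriperumbudur. Nyström kernel Stein discrepancy. arXiv:2406.08401.
8. J. Phillips, W. M. Tai. The GaussianSketch for almost relative error kernel distance. *RANDOM*, 2020.
9. T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
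10. F. Cellarosi, J. Marklof. Quadratic Weyl sums, automorphic functions, and invariance principles. arXiv:1501.07661.
11. B. Rakhshan, G. Rabusseau. Tensorized random projections. *AISTATS*, 2020.
12. H. Labrande. Computing Jacobi's θ in quasi-linear time. arXiv:1511.04248.
13. L. Greengard, J. Strain. The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*, 1991.
14. N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
15. J. Conrad, J. Iosue, A. Burchards, V. Albert. Continuous-variable designs and design-based shadow tomography from random lattices. Preprint, 2024.
16. M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
17. C. L. Siegel. A mean value theorem in geometry of numbers. *Annals of Mathematics*, 1945.

## A Proof of Lemma 1: Moments of the theta functional

Let $Zf(u,w)=\sum_nf(u+n)e(nw)$ and
$$
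\mathcal A_f(v,q)=\int f(t+v/2)\overline{f(t-v/2)}\,e(-qt)\,dt .
$$
Parseval's identity in $w$ gives $\int_{[0,1]^2}|Zf|^2=\|f\|^2$. Since $U$ is unitary, the first claim follows.

The function $|Zf|^2$ is 1-periodic in both variables. Its integral against $e(-mw-nu)$ over $[0,1]^2$ is $\int f(t+m)\overline{f(t)}e(-nt)\,dt$, which has modulus $|\mathcal A_f(m,n)|$. Hence
$$
\int_{[0,1]^2}|Zf|^4=\sum_{m,n\in\mathbb Z}|\mathcal A_f(m,n)|^2 .
$$

The three steps of $U$ replace $\mathcal A_f(v,q)$ by $\mathcal A_f(v-\sigma q,q)$, $\mathcal A_f(\rho v,q/\rho)$ and $\mathcal A_f(v,q-av)$, respectively. Composing them gives
$$
\mathcal A_{Uf}(m,n)=\mathcal A_f\Big(R_\phi\big(m\sqrt V,\ (n-mX)/\sqrt V\big)\Big),
$$
where $R_\phi$ is rotation by $\phi$. As complex numbers, these arguments form the lattice
$$
\Lambda=ie^{i\phi}V^{-1/2}\big(\mathbb Z+(X+iV)\mathbb Z\big).
$$
Our law for $(X,V,\phi)$ is the standard parametrization of the invariant probability measure on planar lattices of covolume one. For this measure, Siegel's theorem [17] states that $\mathbb E\sum_{z\in\Lambda\setminus0}g(z)=\int_{\mathbb R^2}g$ for every continuous $g\ge0$. Therefore
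$$
\mathbb E|\Theta f|^4=|\mathcal A_f(0,0)|^2+\int_{\mathbb R^2}|\mathcal A_f|^2=2\|f\|^4,
$$
where the last integral equals $\|f\|^4$ by Plancherel's theorem in $q$. ∎

## B Proof of Proposition 2: Dimension-free fourth moments

Call a random vector *circular* if multiplication by any unit complex number preserves its law.

**Lemma 8.** *Let $W_1,\dots,W_n$ be independent circular vectors in a complex Hilbert space. Suppose $\mathbb E\|W_l\|^4\le C(\mathbb E\|W_l\|^2)^2<\infty$ for some $C\ge2$. Then $\mathbb E\|\sum_lW_l\|^2=\sum_l\mathbb E\|W_l\|^2$ and $\mathbb E\|\sum_lW_l\|^4\le C(\sum_l\mathbb E\|W_l\|^2)^2$.*

*Proof.* The vectors are centered, which gives the first claim. In the expansion of the fourth power, circularity leaves only
$$
\sum_l\mathbb E\|W_l\|^4+\sum_{l\ne m}\mathbb E\big[\|W_l\|^2\|W_m\|^2+|\langle W_l,W_m\rangle|^2\big].
$$
Apply Cauchy–Schwarz and independence. ∎

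Any finite sum of tensors can be written as $f=\sum_mf_m\otimes e_m$ with the $e_m$ orthonormal. Then $\|(\Theta\otimes\mathrm{Id})f\|^2=\sum_m|\Theta f_m|^2$. Lemma 1 and Minkowski's inequality give
$$
\mathbb E\|(\Theta\otimes\mathrm{Id})f\|^2=\|f\|^2,\qquad\mathbb E\|(\Theta\otimes\mathrm{Id})f\|^4\le2\|f\|^4.\tag{6}
$$

First let $f$ lie in the algebraic tensor power $\mathcal S(\mathbb R)^{\otimes J}$. Contract one factor at a time:
$$
f^0_l=\chi^{-1/2}f,\qquad W^j_l=(\Theta_{j,l}\otimes\mathrm{Id})f^{j-1}_l,\qquad f^j_l=\sum_mH_{lm}W^j_m .
$$
Then $Lf=\sum_lW^J_l$. Given the earlier layers, the $W^j_l$ are independent and circular.

Let $R_j=\sum_l\|f^j_l\|^2$. For $j\ge1$, orthogonality of $H$ gives $R_j=\sum_l\|W^j_l\|^2$. By (6), $R_j$ is a martingale with $R_0=\|f\|^2$, and
$$
\mathbb ER_{j+1}^2\le\mathbb ER_j^2+\sum_l\mathbb E\|f_l^j\|^4 .
$$
Since $H_{lm}^2=1/\chi$, Lemma 8 and the martingale property give
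$$
\mathbb E\|f^j_l\|^4\le2\chi^{-2}\,\mathbb ER_{j-1}^2\le2\chi^{-2}\,\mathbb ER_j^2\qquad(j\ge1).
$$
Also $\|f^0_l\|^4=\chi^{-2}R_0^2$. Thus $\mathbb ER_{j+1}^2\le(1+2/\chi)\mathbb ER_j^2$ for all $j\ge0$. A last application of Lemma 8 yields $\mathbb E|Lf|^2=\mathbb ER_{J-1}=\|f\|^2$ and
$$
\mathbb E|Lf|^4\le2\,\mathbb ER_{J-1}^2\le2(1+2/\chi)^{J-1}\|f\|^4 .
$$

For general $f$, choose algebraic tensors $f_n\to f$ in $\mathcal S(\mathbb R^J)$. Then $Lf_n\to Lf$ for each realization of $L$. The sequence is also Cauchy in $L^4(\mathbb P)$ by the bound just proved, so both statements pass to the limit. ∎

## C Proofs of Theorem 3 and Corollary 4: $(C,0)$ second moments

Write $X_d=Q_N(\mathcal T_dG)$.

**Kernels satisfying Assumption A.** Since $L$ is continuous and linear, $X_d=Lf_d$ with
$$
f_d=\frac1N\sum_n\big(\partial_d\Psi_{x_n}+\partial_d\log p(x_n)\,\Psi_{x_n}\big),\qquad\|f_d\|^2=K_d .
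$$
Here $\partial_d$ acts on the index $x$. Proposition 2 gives $\mathbb E|X_d|^2=K_d$ and $\mathbb E|X_d|^4\le3K_d^2$.

**The IMQ kernel.** Note that $s'=1-e^{-s}\le\min(1,s)$. With $b'=\min(b,\frac12)$, it follows that
$$
(1+s(t))\varpi(t)\le O_\beta(1)\,c^{2\beta}e^{-b'|t|}.\tag{7}
$$
By Proposition 2, the mean square of any fixed derivative of $G^{(j)}$ grows at most polynomially in $|j|$, uniformly in $x$. By (7), the terms of (4) therefore have summable expected Sobolev norms of every order on every ball. So (4) converges almost surely in $C^1$ on compact sets.

Let $K_d(s)$ denote $K_d$ for the kernel $e^{-s\|x-y\|^2/c^2}$. Its spectral representation is
$$
K_d(s)=\Big(\frac{c^2}{4\pi s}\Big)^{D/2}\int\big|Q_N(\mathcal T_de^{i\langle\omega,\cdot\rangle})\big|^2e^{-c^2\|\omega\|^2/(4s)}\,d\omega .
$$
Hence $s^{D/2}K_d(s)$ is nondecreasing. Put $g(t)=\varpi(t)K_d(s(t))$, so that $\int g=K_d$. Since $1/h=D/2+2$, the function $e^{t/h}g(t)$ is a positive multiple of
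$$
\big[s^{D/2}K_d(s)\big]\cdot s^b\cdot s'\cdot(e^t/s)^{D/2+1}\cdot e^{t-s}.
$$
Every factor is nonnegative and nondecreasing in $t$. Therefore $\int_t^{t+h}g\ge(1-e^{-1})\,h\,g(t)$. The sum $S=\sum_jhg(t_j)$ thus satisfies
$$
\mathbb ES=K_d,\qquad S\le K_d/(1-e^{-1})\quad\text{for every }t_0 .
$$

Given $t_0$, the summands of $X_d$ are independent and circular, and their variances sum to $S$. Lemma 8 with $C=3$ shows that the series converges in conditional $L^4$. It also gives
$$
\mathbb E|X_d|^2=K_d,\qquad\mathbb E|X_d|^4\le3\,\mathbb ES^2\le\frac{3K_d^2}{1-e^{-1}}\le5K_d^2 .
$$

**Orders $r<2$.** If $K_d=0$, then $X_d=0$ almost surely. Otherwise $\ell(q)=\log\mathbb E|X_d|^q$ is convex on $[1,4]$. Its slope over $[2r,4]$ is at least its slope over $[r,2]$, so
$$
\ell(2r)-2\ell(r)\le\ell(4)-2\ell(2)\le\log C .
$$
This is the second moment bound. Convexity also gives $(4-r)\ell(2)\le2\ell(r)+(2-r)\ell(4)$, and hence $\mathbb E[Y_d]^{2/r}\ge C^{1-2/r}K_d$. Jensen's inequality gives $\mathbb E[Y_d]^{2/r}\le K_d$. Summing over $d$ completes the proof of Theorem 3. ∎

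**The corollary.** For $r=2$, $\mathrm R\Phi\mathrm{SD}^2$ is the average of $M$ independent copies of $Y=\sum_dY_d$. We have $\mathbb EY=\mathrm{KSD}^2$, and Minkowski's inequality gives $\mathbb EY^2\le C(\mathbb EY)^2$.

Part 1 follows from Chebyshev's inequality and $|\sqrt t-1|\le|t-1|$. Part 2 is the Chernoff bound obtained from $\mathbb Ee^{-tY}\le\exp(-t\mathbb EY+t^2\mathbb EY^2/2)$, valid for $t\ge0$. In part 3, Markov's inequality gives one direction. The other follows from the Paley–Zygmund bound
$$
\mathbb P\big(\mathrm R\Phi\mathrm{SD}^2\ge\mathrm{KSD}^2/2\big)\ge1/(4C).\qquad∎
$$

## D Proof of Theorem 5: Linear time

A *run* computes or approximates the RΦSD with $r=2$ and $M=\lceil40/\epsilon^2\rceil$. By Corollary 4, the exact RΦSD is within $\epsilon\,\mathrm{KSD}$ of the KSD except with probability $1/10$.

The RΦSD is a Euclidean norm. So if each copy of the vector $(X_d)_d$ is approximated with mean squared error at most $E^2$, the result changes by at most $4E$, except with probability $1/16$. We use at most two such approximations, so a run succeeds with probability more than $3/4$. Let $\widehat S$ be the median of $O(\log(2/\delta))$ independent runs. It remains to bound the cost and error of one feature.

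**Part (a).** At one point, forming the matrices $\Delta_j$ and their derivatives takes $O(J\chi)$ operations by (1). All prefix and suffix vectors of the product (3) are obtained from $2J$ fast Hadamard transforms. Each partial derivative of that product is a sum of at most two terms of the form $(\text{suffix})^\top\Delta_j'(\text{prefix})$. Thus all $D$ values $\mathcal T_dG(x)$ cost $O(J\chi\log\chi)=O(D^2\log(2D))$.

**Part (b).** Fix $\eta\in(0,1)$ and put $n_j=N\eta^{-2}e^{-b'|t_j|/2}$. In the $j$th term of (4), replace $Q_N$ by:

- $Q_N$ itself, if $n_j\ge N$;
- the empirical measure of $\lfloor n_j\rfloor$ independent draws from $Q_N$, if $1\le n_j<N$;
- the zero measure, if $n_j<1$.

Given $t_0$, we have $\sum_d\mathbb E|\mathcal T_dG^{(j)}(x)|^2=\|\nabla\log p(x)\|^2+2Ds(t_j)/c^2$. In all three cases, the mean squared error of the vector $(Q_N(\mathcal T_dG^{(j)}))_d$ is therefore at most
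$$
\frac2{n_j}\Big(Q_N(\|\nabla\log p\|^2)+\frac{2Ds(t_j)}{c^2}\Big).
$$
The errors for different $j$ are orthogonal, because the $G^{(j)}$ are conditionally independent and centered. Multiply by $h\varpi(t_j)$ and sum. Using (7) and
$$
B_N^2=c^{2\beta}\big(Q_N(\|\nabla\log p\|^2)+2bD/c^2\big),
$$
we obtain $E^2=O_\beta(\eta^2B_N^2/N)$. Choose $\eta$ to be a small $\beta$-dependent multiple of $\epsilon$, so that $4E\le\epsilon B_N/\sqrt N$.

The number of evaluations of Gaussian theta features is at most $\sum_j\min(N,n_j)=O_\beta(ND\log(2/\epsilon))$. Each costs $O(D^2\log(2D))$, which also covers drawing the feature.

**Part (c).** Let $n=ND+2$ and $\eta=n^{-\kappa-1}$. We first compute one entry $g(y)=\Theta(\psi_y)$ to accuracy $O_\kappa(\eta^2)$.

*Reduction.* The function $U\psi_y$ is a Gaussian of unit norm. Writing $\zeta'$ in (1) as a real combination of $\tau'$ and $1$ shows that $g(y)$ is $\xi$, times an elementary factor of modulus one, times $T(\tau',v,q)$. Here $v,q$ are explicit real numbers and
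$$
T(\tau,v,q)=(2\operatorname{Im}\tau)^{1/4}\sum_{m\in\mathbb Z}e^{i\pi\tau(m+v)^2}e(qm).
$$
The function $T$ is 1-periodic in $q$. For integers $l$, it satisfies
$$
\begin{aligned}
T(\tau,v+l,q)&=e(-lq)\,T(\tau,v,q),\\
T(\tau+l,v,q)&=e^{i\pi lv^2}\,T(\tau,v,q+lv+l/2),\\
T(\tau,v,q)&=(-i\tau/|\tau|)^{-1/2}e(-vq)\,T(-1/\tau,-q,v).
\end{aligned}
$$
The last identity is Poisson summation. All prefactors have modulus one.

If $|\operatorname{Re}\tau|\le\frac12$ and $\operatorname{Im}\tau<\frac12$, inversion at least doubles $\operatorname{Im}\tau$. In Example 2, $\operatorname{Im}\tau'=V>\frac12$. In Example 1,
$$
\operatorname{Im}\tau'=\frac{Ve^{2y}}{\cos^2\phi+e^{4y}\sin^2\phi}\ge\tfrac12e^{-2|y|}.
$$
So $O(1)$ steps in Example 2, and $O(1+|y|)$ steps in Example 1, reduce to $|\operatorname{Re}\tau|,|v|,|q|\le\frac12$ and $\operatorname{Im}\tau\ge\frac12$.

*Evaluation.* If $\operatorname{Im}\tau\ge\log n$, then $O_\kappa(1)$ terms of the series give accuracy $\eta^2$. The remaining arguments form a four-dimensional box. On it, each partial derivative of $T$ of order $m$ is $O_m((\log n)^{m+1})$.

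Tabulate the Taylor polynomials of degree $16\kappa+16$ on a grid of mesh $n^{-1/8}$ in this box. There are $O(\sqrt n\log n)$ nodes, and each coefficient needs only polylogarithmically many series terms. The table is built once, in $O_\kappa(n)$ operations. It then gives $T$ to accuracy $O_\kappa(\eta^2)$ in $O_\kappa(1)$ operations. Summing the reduction costs over coordinates and sample points gives the stated cost factors.

*Error propagation.* For $m\le2$, the quantity $\mathbb E|g^{(m)}(y)|^2=\|\partial_y^m\psi_y\|^2$ is an absolute constant. A difference quotient with step $\eta$ therefore approximates $g'(y)$ with root mean squared error $O_\kappa(\eta)$.

Each approximate entry is its own phase $\xi$ times a quantity independent of all phases. Hence the errors of the $\chi^J$ terms in (2) are orthogonal. Each term has a coefficient of modulus $\chi^{-J/2}$ and is a product of $J$ independent factors. These factors have unit mean square, apart from at most one differentiated factor. By telescoping, and since $J\eta\le2$, the sum has root mean squared error $O_\kappa(J\eta)=O_\kappa(N^{-\kappa})$.

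The mean squared error of $(\mathcal T_dG(x))_d$ is consequently at most
$$
O_\kappa(N^{-2\kappa})\,A(x)^2\big(\|\nabla\log(pA)(x)\|^2+D\lambda^2\big)=O_\kappa(N^{-2\kappa})\,k_P(x,x).
$$
Jensen's inequality gives $E^2=O_\kappa(N^{-2\kappa}B_N^2)$.

For the IMQ kernel, apply this bound to each retained term of (4) and average over its subsample. The errors are again orthogonal in $j$. The Gaussian Stein kernels, weighted by $h\varpi(t_j)$ and summed over all $j$, have expectation $k_P$. So the same bound on $E^2$ holds. ∎

## E Proof of Proposition 6: Translation features need $\gamma>0$

Define $v_d(x,m)\in L^r(\mathbb R^D)$ by
$$
v_d(x,m)(z)=A(x-m)\big[(-x_d+\partial_d\log A(x-m))F(x-m-z)+\partial_dF(x-m-z)\big].
$$
This map is continuous. For $m$ in a bounded set, its norm grows at most exponentially in $\|x\|$. Integration by parts gives $\int v_d(x,m)\,P(dx)=0$.

For a measure $Q$ with mean $m_Q$, put $h_d^Q=\int v_d(x,m_Q)\,Q(dx)$. After a shift of $z$, the weight $Y_d$ is $|h_d^Q(Z)|^r/\nu_0(Z)$ with $Z\sim\nu_0$.

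Let $y_j=(j,0,\dots,0)$ and $\mu_j=(1-e^{-j^2})P+e^{-j^2}\delta_{y_j}$. Then $m_{\mu_j}\to0$ and $\sup_j\mu_j(e^{\|\cdot\|^2/4})<\infty$. Also,
$$
h_d^{\mu_j}=e^{-j^2}v_d(y_j,m_{\mu_j})
$$
is the translate by $y_j-m_{\mu_j}$ of a member of $\operatorname{span}\{F,\partial_dF\}$. That member is nonzero, because $F$ is even and $\partial_dF$ is odd and nonzero.

Let $S_j$ be the ball of radius $j/2$ about $y_j$. The unit sphere of a two-dimensional subspace of $L^r$ is compact, so the fraction of $\int|h_d^{\mu_j}|^r$ lying outside $S_j$ tends to zero.

For each fixed $j$, apply the strong law of large numbers in $L^r$, uniformly over $m$ in a compact set. It gives empirical measures $Q$ of draws from $\mu_j$ for which all $h_d^Q$ and $Q(e^{\|\cdot\|^2/4})$ are arbitrarily close to their values at $\mu_j$. We can therefore choose samples $Q^{(j)}$ that retain the moment bound and the vanishing fractions.

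Now $\nu_0(S_j)\to0$. For fixed $M$, with probability tending to one no proposal draw lies in $S_j$. The draws outside $S_j$ contribute $o(\mathbb E[Y_d])$ in expectation to the $d$th average. Markov's inequality gives $\mathrm R\Phi\mathrm{SD}/\Phi\mathrm{SD}\to0$ in probability.

Suppose $(C,0)$ second moments held. The Paley–Zygmund inequality, applied to the coordinate with largest $\mathbb E[Y_d]$, would keep this ratio at least $2^{-1/r}D^{-1/2}$ with probability at least $1/(4C)$. This is a contradiction. ∎

## F Proof of Proposition 7: Uniform power with fixed $M$

The quantity $\mathrm{KSD}(\mu,P)$ is the norm of $\int k_P(x,\cdot)\,\mu(dx)$ in the reproducing kernel Hilbert space of $k_P$. The empirical version of this mean has mean squared error at most $B_\mu^2/N$.

Under the null, Theorem 3 gives $\mathbb E[\mathrm R\Phi\mathrm{SD}^2]\le\bar B^2/N$. Markov's inequality then bounds the level by $\alpha$.

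Under the stated alternative, with probability at least $1-\delta$,
$$
\mathrm{KSD}(Q_N,P)\ge\mathrm{KSD}(\mu,P)-B_\mu/\sqrt{N\delta}>\bar B\sqrt{2/(\alpha N)} .
$$
Given the sample, part 2 of Corollary 4 with $\epsilon=\frac12$ and $C\le5$ gives $\mathrm R\Phi\mathrm{SD}^2\ge\mathrm{KSD}(Q_N,P)^2/2$, except with probability $e^{-M/40}$. When both events hold, the test rejects. ∎
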